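# When Is the Jordan Center the Maximum Likelihood Source? A Sharp Threshold on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the time-slotted Susceptible-Infected-Recovered (SIR) model on a tree, the most likely sample path leading to a snapshot starts at a Jordan infection center. This center is used as a substitute for the maximum likelihood estimator (MLE) of the source. We determine when the substitute is exact. On the $(g+1)$-regular tree without recovery, the MLE is a Jordan infection center for every snapshot and every observation time if and only if the infection probability $q$ is at least
$$q^*=1-(g-1)\,g^{-g/(g-1)}.$$
Below $q^*$, the largest distance between the two over snapshots with at most $n$ infected nodes is of order $\sqrt{q^*-q}\,\log n$, up to rounding. The same threshold governs detection rates under slow recovery. If $q\ge q^*$ and the recovery probability is $p$, restricting any symmetric estimator to the Jordan infection centers costs $O(p^c)$, uniformly in time. If $1/g<q<q^*$, the cost stays bounded away from zero as $p\to0$.

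## I. Introduction

Suppose a rumor has spread from one node of a network, and we see once which nodes carry it. The likelihood of a candidate source is a sum over all histories that could have produced this snapshot. Zhu and Ying [1] replaced the sum by its largest term. They showed that on trees the resulting estimator minimizes the maximum distance to the infected nodes, and they gave the reverse infection algorithm to find such a node, called a Jordan infection center.

They also noted that this estimator is not guaranteed to maximize the likelihood, although it nearly matched the MLE in their experiments on small trees. We ask: *for which parameters does keeping a single sample path lose nothing?*

One might expect that something is always lost. The sum has exponentially many terms, and in continuous time the MLE is determined by subtree sizes instead of heights [2]. In slotted time, however, there is a phase transition. To see its origin, allow the infection one more slot than it needs. The spare slot can be spent along any cut separating the source from the frontier, at a cost of $1-q$ per edge of the cut. The sample path approach sees only the cheapest cut, while the likelihood adds up all of them. On a complete $g$-ary tree this sum is obtained by iterating $\rho\mapsto 1-q+\rho^g$, and it stays bounded exactly when $q\ge q^*$.

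### A. Main Results

The first three results concern the model without recovery.

- If $q\ge q^*$, then on the $(g+1)$-regular tree every MLE is a Jordan infection center, whether or not the observation time is known (Theorem 5). So when the center is unique, reverse infection returns the exact MLE without knowing $q$ or the time. The threshold is $3/4$ for $g=2$, about $0.615$ for $g=3$, and asymptotic to $(\ln g)/g$.

- With unknown time, the conclusion holds on every tree of minimum degree at least $g+1$ (Theorem 1). In particular, $q\ge3/4$ suffices on all trees of minimum degree at least three.

- The threshold is sharp. Below it, the worst-case distance from the MLE to the Jordan infection centers is of order $\sqrt{q^*-q}\,\log n$ (Theorem 6). The smallest snapshot on which they disagree has $\exp(\Theta((q^*-q)^{-1/2}))$ infected nodes.

- With recovery, assume $gq>1$ as in [1]. The loss in detection rate from using only Jordan infection centers vanishes as $p\to0$ if and only if $q\ge q^*$. For each fixed $p\in(0,1)$ it is positive (Theorems 7 and 8).

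### B. Related Work

Three lines of work are closest to ours.

- Shah and Zaman [2] identified the MLE for the continuous-time SI model on regular trees as the rumor center. It can lie at distance linear in $n$ from the Jordan infection center, as a complete tree with a long path attached shows. Theorem 6 shows that this cannot happen to the slotted-time MLE for any fixed $q$.

- Luo, Tay and Leng [3], [4] extended the sample path optimality of Jordan centers to other spreading models, including SI. These results concern the largest term of the likelihood.

- Zhu and Ying [5] proved that a Jordan infection center is a maximum a posteriori estimator in the independent cascade model on trees. There each edge is tried only once, so the source determines all infection times. Here the infection times must be summed out, and this creates the threshold.

Computing likelihoods on trees recursively is standard [1], [7]. Infection paths without delay were used in [1] to bound the error, and in [6] to show that the Jordan center eventually stops moving. We use them in the same way in Section V. Our threshold condition is $(1-q)^{g-1}\le(g-1)^{g-1}/g^g$. The right side is Shearer's constant for the Lovász local lemma [8], which arises from a similar tree recursion [9]. The square root in Theorem 6 comes from the familiar slow passage near a tangent bifurcation [10].

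## II. Problem Formulation

### A. The SIR Model

Except in Theorem 1, the network is the infinite $(g+1)$-regular tree with $g\ge2$. At time $0$ only the source $v^*$ is infected. In each slot, every node that was infected at the start of the slot infects each susceptible neighbor with probability $q\in(0,1)$, and then recovers permanently with probability $p\in[0,1)$. All these choices are independent. We observe the set $\mathcal I_t$ of nodes that are infected at time $t$. Write
$$x=1-q,\qquad y=1-p,\qquad \kappa=x^{g-1},\qquad \kappa_*=\frac{(g-1)^{g-1}}{g^g}.$$
Then $q\ge q^*$ if and only if $\kappa\le\kappa_*$. Note that $q^*>1/g$ and $g\kappa_*=(1-1/g)^{g-1}\le1/2$.

### B. Maximum Likelihood Detection

For a finite nonempty snapshot $A$, let
$$L_t(v)=\Pr(\mathcal I_t=A\mid v^*=v).$$
An *MLE at time $t$* is a node maximizing $L_t$, provided the maximum is positive. A *joint MLE* is the node of a pair $(v,t)$ maximizing $L_t(v)$. Every joint MLE is an MLE at some time.

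### C. Jordan Infection Centers

The infection eccentricity of $v$ is $\tilde e(v)=\max_{w\in A}d(v,w)$. Its minimizers form the set $\mathcal J=\mathcal J(A)$ of Jordan infection centers. We use two standard facts about trees (compare Section III of [1]). First, $\mathcal J$ consists of the one or two middle nodes of any path joining a farthest pair in $A$. Second, $\tilde e(u)=r+d(u,\mathcal J)$, where $r=\min\tilde e$.

Deleting an edge $(u,v)$ leaves two *branches*, rooted at $u$ and $v$. We name a branch by its root when the edge is clear, and write $\mathcal C(v)$ for the children of $v$. The *height* $h_v$ is the largest depth of an infected node in the branch. If there is none, the branch is *empty* and $h_v=-1$.

Suppose $d(u,\mathcal J)=d\ge1$ and $v$ is the neighbor of $u$ toward $\mathcal J$. Then $h_u\le r-d$ and $\tilde e(u)=r+d$, so
$$\tilde e(u)=h_v+1,\qquad h_v-h_u\ge2d-1. \tag{1}$$

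## III. Maximum Likelihood Detection on Tree Networks

In this section and the next, $p=0$. Thus $A$ is connected, and only nodes of $A$ have positive likelihood. We first compare different times, which settles the joint MLE. We then bound the likelihood ratio of two neighbors at a fixed time, and finally multiply these ratios along a path to $\mathcal J$.

Let $f_v(s)$ be the probability that the branch of $v$ agrees with $A$ exactly $s$ slots after $v$ is infected. Let $m_v(s)$ be the same probability $s$ slots after the parent of $v$ is infected. For an empty branch, $f_v=0$ and $m_v(s)=x^s$. For $v\in A$ we have $m_v(0)=0$ and, by independence and by conditioning on the first slot,
$$f_v(s)=\prod_{c\in\mathcal C(v)}m_c(s),\qquad m_v(s+1)=x\,m_v(s)+q\,f_v(s). \tag{2}$$
Here $f_v(s)>0$ exactly when $s\ge h_v$, and $m_v(s)>0$ exactly when $s>h_v$. For an edge $(u,v)$ inside $A$,
$$L_t(u)=f_u(t)\,m_v(t),\qquad L_t(v)=f_v(t)\,m_u(t). \tag{3}$$

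### A. The Optimal Time

**Theorem 1.** *Consider a locally finite tree with all degrees at least $g+1$. Assume $p=0$ and $q\ge q^*$. For every snapshot, each pair $(v,t)$ maximizing $L_t(v)$ satisfies $v\in\mathcal J$ and $t=\tilde e(v)$.*

*Proof.* **Step 1:** Let $\rho=g^{-1/(g-1)}<1$. The hypothesis says that $x+\rho^g\le\rho$. We claim
$$f_v(s+1)\le\rho^gf_v(s)\quad(s\ge h_v),\qquad m_v(s+1)\le\rho\, m_v(s)\quad(s>h_v).$$
This holds for empty branches. For $v\in A$, the first inequality follows from the second one for the children, of which there are at least $g$. Then, for $s>h_v$,
$$m_v(s+1)\le x\,m_v(s)+\rho^gq\,f_v(s-1)\le(x+\rho^g)\,m_v(s).$$
The claim follows by induction on the height. Since $L_t(v)$ is the product of $m_c(t)$ over all neighbors $c$ of $v$, it strictly decreases for $t\ge\tilde e(v)$. It is zero for smaller $t$.

**Step 2:** Let $u\in A\setminus\mathcal J$, let $v$ be as in (1), and put $t=\tilde e(u)=h_v+1$. Since $t-2\ge h_u$,
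$$L_t(u)=q\,f_u(t)f_v(t-1)\le\rho^{2g}q\,f_u(t-2)f_v(t-1)\le\rho^{2g}L_{t-1}(v).$$
So $u$ is not a joint MLE. ∎

### B. The Likelihood Ratio Across an Edge

We return to the regular tree. For $s>h_v$ define
$$\psi_v(s)=\frac{q\,f_v(s)}{x\,m_v(s)},\qquad \beta_v(s)=\frac{\psi_v(s)}{1+\psi_v(s)}.$$
Both vanish on empty branches. For $v\in A$ set $\psi_v(h_v)=\infty$ and $\beta_v(h_v)=1$. By (3),
$$\frac{L_t(u)}{L_t(v)}=\frac{\psi_u(t)}{\psi_v(t)}\qquad\text{for } t>\max(h_u,h_v). \tag{4}$$

**Lemma 2.** *For $v\in A$, $s\ge h_v$ and $j\ge0$,*
$$\psi_v(s+1)=\kappa\,\beta_v(s)\prod_{c\in\mathcal C(v)}\bigl(1+\psi_c(s)\bigr), \tag{5}$$
$$\frac1{\psi_v(s+j)}\le\kappa^{-j}\Bigl(\frac1{\psi_v(s)}+\frac1{1-\kappa}\Bigr). \tag{6}$$
*In particular,*
$$\psi_v(h_v+j)\ge(1-\kappa)\kappa^j. \tag{7}$$

*Proof.* By (2), $\beta_v(s)=qf_v(s)/m_v(s+1)$ and $m_c(s+1)=x(1+\psi_c(s))\,m_c(s)$. Substituting the second identity into
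$$\psi_v(s+1)=\frac{\beta_v(s)}{x}\cdot\frac{f_v(s+1)}{f_v(s)}$$
gives (5). Dropping the product gives $1/\psi_v(s+1)\le\kappa^{-1}(1+1/\psi_v(s))$, and iterating gives (6). For (7), take $s=h_v$. ∎

Upper bounds come from the next lemma. Its index $k$ will be needed only below the threshold.

**Lemma 3.** *Let $b^k_j\in(0,1]$, for $j,k\ge0$, be nonincreasing in $j$, with $b^k_0=1$. Suppose that*
$$b^k_j\,(1-b^{k-1}_j)^{g-1}\ge\kappa\, b^k_{j-1} \tag{8}$$
*for all $j,k\ge1$ with $b^k_j<1$. Then every nonempty branch with fewer than $2^k$ infected nodes satisfies $\beta_v(h_v+j)\le b^k_j$ for all $j\ge0$.*

*Proof.* Use induction on the number of infected nodes, and then on $j$. We may assume $b^k_j<1$. Put $s=h_v+j-1$. Each child has $s\ge h_c+j$, so $\beta_c(s)\le b^k_j$. At most one child branch has $2^{k-1}$ or more infected nodes, and the others satisfy $\beta_c(s)\le b^{k-1}_j$. Since $1+\psi=1/(1-\beta)$, (5) and (8) give
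$$\psi_v(h_v+j)\le\frac{\kappa\, b^k_{j-1}}{(1-b^{k-1}_j)^{g-1}(1-b^k_j)}\le\frac{b^k_j}{1-b^k_j}.\qquad∎$$

**Lemma 4.** *Assume $g\kappa\le0.502$. For $l\ge1$ define $\xi_l$ by $\xi_l/(1-\xi_l)=0.72\,\kappa^l$. Then*
$$\xi_1\le 1/g,\qquad \xi_1(1-\xi_1)^{g-1}\ge0.501\,\kappa,\qquad \xi_{l+1}(1-\xi_{l+1})^{g-1}\ge\kappa\,\xi_l.$$

*Proof.* The first inequality is immediate. With $w=0.72\kappa^l$ we have $\xi_l(1-\xi_l)^{g-1}=w/(1+w)^g\ge we^{-gw}$. The second inequality follows because $0.72\,e^{-0.72\cdot0.502}>0.501$. The third is equivalent to $(1+\kappa w)^g\le1+w$, and
$$(1+\kappa w)^g\le e^{g\kappa w}\le2^w\le1+w\qquad\text{for } 0\le w\le 1.\qquad∎$$

### C. The Maximum Likelihood Estimator

**Theorem 5.** *Assume $p=0$ and $q\ge q^*$. Let $u$ be at distance $d$ from $\mathcal J$, and let $z$ be the center nearest to $u$. For every snapshot and every $t$,*
$$L_t(u)\le0.96^{\,d}\,\kappa^{d(d-1)}\,L_t(z).$$
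*In particular, every MLE at every time is a Jordan infection center.*

*Proof.* Apply Lemma 3 with every row $b^k$ equal to $(1,\,1/g,\,\xi_1,\,\xi_2,\dots)$. For $j=1$, condition (8) reads $\kappa_*\ge\kappa$. For $j\ge2$ it follows from Lemma 4. Hence every nonempty branch satisfies
$$\psi_u(h_u+j)\le0.72\,\kappa^{j-1}\qquad(j\ge2).$$

Assume $d\ge1$ and $L_t(u)>0$, and let $v$ be as in (1). Then $t>h_v>h_u$. Using (4), (7), (1) and $\kappa\le1/4$,
$$\frac{L_t(u)}{L_t(v)}\le\frac{0.72\,\kappa^{t-h_u-1}}{0.75\,\kappa^{t-h_v}}\le0.96\,\kappa^{2d-2}.$$
Multiplying along the path from $u$ to $z$ proves the theorem. ∎

When there are two centers, (3) decides between them. We do not claim that the closeness rule of [1] always breaks this tie correctly.

## IV. Detection Below the Threshold

Let $D(n)$ be the largest distance from an MLE to $\mathcal J$, over all times and all snapshots with at most $n$ infected nodes. Theorem 5 says that $D(n)=0$ for $q\ge q^*$.

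**Theorem 6.** *Assume $p=0$ and fix $q_0\in(0,q^*)$. There are $c,C>0$, depending only on $g$ and $q_0$, such that for all $q\in[q_0,q^*)$ and $n\ge1$,*
$$\bigl\lfloor c\sqrt{q^*-q}\,\log n\bigr\rfloor\le D(n)\le C\sqrt{q^*-q}\,\log n.$$
*The lower bound holds even if only joint MLEs are counted.*

*Proof.* Put $\delta=\kappa-\kappa_*$, which is within constant factors of $q^*-q$. All constants below depend only on $g$ and $q_0$. Since $D(1)=0$, assume $n\ge2$.

For the upper bound, let $u$ be an MLE at time $t$ with $d=d(u,\mathcal J)\ge1$, and put $j=t-h_u$. By (1), (4) and (7),
$$j>d,\qquad \psi_u(h_u+j)\ge(1-\kappa)\,\kappa^{j-d}. \tag{9}$$

**Step 1: Upper bound for small $\delta$.** The function $b(1-b)^{g-1}$ has its maximum $\kappa_*$ at $b=1/g$, so it is at least $\kappa_*-C_1(b-1/g)^2$ on $[0,1]$. Put $\gamma_i=1/g+2\cdot3^{g-1}\delta i$. While $\gamma_i\le0.501$,
$$\gamma_i(1-\gamma_{i-1})^{g-1}\ge\kappa_*-C_2\delta^2i^2+2\delta.$$
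The right side is at least $\kappa$ for $i\le P:=\lfloor(C_2\delta)^{-1/2}\rfloor$. Take $\delta$ small enough that $P\ge1$, $\gamma_P\le0.501$ and $g\kappa\le0.502$.

Let $b^0=(1,\xi_1,\xi_2,\dots)$. For $k=(J-1)P+i$ with $J\ge1$ and $1\le i\le P$, let
$$b^k=(1,\dots,1,\gamma_i,\xi_1,\xi_2,\dots),\qquad\text{where } b^k_J=\gamma_i.$$
Condition (8) holds in position $J$ because $b^{k-1}_J\le\gamma_{i-1}$. It holds in later positions by Lemma 4, because $b^{k-1}\le b^k$ entrywise.

Apply Lemma 3 with $k=\lfloor\log_2n\rfloor+1$ and the corresponding $J$. If $d\ge J$, it gives
$$\psi_u(h_u+j)\le0.72\,\kappa^{j-J}\le 0.72\,\kappa^{j-d}.$$
This contradicts (9), since $\kappa\le0.251$. Hence $d\le J-1\le(\log_2n)/P$.

**Step 2: Upper bound for the remaining $\delta$.** It now suffices to prove $d=O(\log n)$. Let $\lambda=\sqrt\kappa$, and choose a constant integer $W$ with $(1-\lambda^W)^{g-1}\ge\lambda$. The array $b^k_l=\min(1,\lambda^{l-kW})$ satisfies (8).

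Take $k$ as in Step 1 and $J=kW$. For $i\ge 0$, Lemma 3 gives $\beta_c(h_u+J+i)\le\lambda^{i+1}$ for every child $c$ of $u$. Iterating (5) with $\beta\le\min(1,\psi)$ yields
$$\psi_u(h_u+J+l)\le\kappa^l\prod_{i\ge1}(1-\lambda^i)^{-g}=O(\kappa^l)\qquad(l\ge1).$$
Together with (9), this gives $d\le J+O(1)=O(\log n)$.

**Step 3: Complete trees.** We turn to the lower bound. Let $a^N_j$ be the value of $\psi(N+j)$ for a branch whose infected set is the complete $g$-ary tree of height $N$. By (5),
$$a^N_j=\kappa\,\frac{a^N_{j-1}}{1+a^N_{j-1}}\,(1+a^{N-1}_j)^g\qquad(N,j\ge1),$$
where the fraction equals $1$ for $j=1$. Define
$$\Phi(a)=(\kappa_*+\delta/2)(1+a)^g,\qquad \bar a=\max(2/\delta,\,2/\kappa_*).$$
If $a^N_{j-1}\ge\bar a$, then $a^N_j\ge\Phi(a^{N-1}_j)$. Also $\Phi(a)\ge2a$ for $a\ge\bar a$.

The function $\kappa_*(1+a)^g-a$ has a double zero at $a_*=1/(g-1)$, and its second derivative is at least $2\kappa_*$. Therefore
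$$\kappa_*(1+a)^g\ge a+\kappa_*(a-a_*)^2\qquad(a\ge0), \tag{10}$$
and so $\Phi(a)-a\ge\delta/2+\kappa_*(a-a_*)^2$.

The orbit of $0$ under $\Phi$ thus spends $O(\delta^{-1/2})$ steps within $\sqrt\delta$ of $a_*$. It spends $O(1+2^{-i}\delta^{-1/2})$ steps at distance between $2^i\sqrt\delta$ and $2^{i+1}\sqrt\delta$. Only $O(\log(2/\delta))$ such ranges meet $[0,\bar a]$, so the orbit exceeds $\bar a$ after $Q=O(\delta^{-1/2})$ steps. Induction on $j$ now gives
$$a^N_j\ge2^{N-jQ}\,\bar a\qquad(N\ge jQ). \tag{11}$$

**Step 4: The snapshot.** Fix $k\ge1$. Choose a constant integer $W$ with $\kappa^W<(1-\kappa)^2/2$, and put $J=2k+W$. Let $N$ be the least integer with
$$2^{N-JQ}(\kappa/2)^J\ge2/x^2.$$
Let $A$ be a complete $g$-ary tree of height $N$ with root $w_0$, together with a path $w_1,\dots,w_{N+2k}$ leaving $w_0$. Then $\mathcal J=\{w_k\}$ and $\log|A|=O(k/\sqrt\delta)$.

Deleting $(w_{i-1},w_i)$ leaves a branch $U_i$ of height $N+i-1$ that contains the complete tree. The other branch, $V_i$, is an infected path of height $N+2k-i$. In the next two displays, $h$ is the height of the branch concerned.

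For a path, induction in (5) gives $\beta(h+j)\le\kappa^j$. Hence
$$\psi_{V_i}(h+j)\le\kappa^j/(1-\kappa)\qquad(j\ge1). \tag{12}$$
If $\psi_{U_i}(h+j)\ge B\ge2/\kappa$ for all $0\le j\le J$, then (5) and induction on $j$ give the same statement for $U_{i+1}$ with the bound $\kappa B/2$. Starting from (11), we obtain
$$\psi_{U_i}(h+j)\ge2/x^2\qquad(1\le i\le J,\ 0\le j\le J). \tag{13}$$

**Step 5: No $w_i$ with $i\ge1$ is a joint MLE.** Let $t\ge\tilde e(w_i)$, $U=U_i$ and $V=V_i$. Put $j=t-h_U$, so that $t-h_V=j+2i-2k-1$.

- If $i\le J$ and $j<J$, then (2), (3) and (13) give
$$L_{t+1}(w_{i-1})\ge q\,f_U(t+1)f_V(t)\ge x^2\psi_U(t+1)\,m_U(t)f_V(t)\ge2L_t(w_i).$$
- If $i\le J$ and $j\ge J$, then (6) and (13) give $\psi_U(t)\ge\frac12(1-\kappa)\kappa^{j-J}$, while $t-h_V\ge j-J+W$.
- If $i>J$, then (7) gives $\psi_U(t)\ge(1-\kappa)\kappa^j$, while $t-h_V\ge j+W$.

In the last two cases, (12) gives $\psi_V(t)<\psi_U(t)$, so $L_t(w_i)<L_t(w_{i-1})$ by (4).

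A joint MLE exists because $L_t(v)\to0$ as $t\to\infty$. It must lie in the complete tree, hence at distance at least $k$ from $\mathcal J$. For $k=\lfloor c\sqrt{q^*-q}\,\log n\rfloor\ge 1$ and $c$ small, we have $|A|\le n$. This proves the lower bound. ∎

## V. Performance Analysis

We now allow recovery and compare detection rates. An *estimator* maps each nonempty snapshot to a possibly random node, and commutes with the automorphisms of the tree. It may depend on $p$, $q$ and $t$. Its detection rate is
$$\mathrm{DR}_t(\hat v)=\Pr(\mathcal I_t\ne\emptyset,\ \hat v=v^*).$$
A *Jordan rule* is an estimator whose output always lies in $\mathcal J$. Reverse infection is one example. Let $\pi_A(u)$ be the node of $\mathcal J(A)$ nearest to $u$. Applying this projection to the output of $\hat v$ gives a Jordan rule $\pi\hat v$.

Call an edge *fast* if the first infection attempt along it succeeds. Recovery cannot prevent this attempt. Let $\theta$ be the probability that the root of a branch starts an infinite ray of fast edges. It does not depend on $p$. When $gq>1$, the fast edges form a supercritical Galton–Watson process, so $\theta>0$. Conditioned on extinction this process is subcritical, so its extinction time has an exponential tail [11].

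**Theorem 7.** *Assume $q\ge q^*$. There are $c,C>0$, depending only on $g$ and $q$, such that for every $p$, every $t$ and every estimator $\hat v$,*
$$\mathrm{DR}_t(\pi\hat v)\ge\mathrm{DR}_t(\hat v)-Cp^c.$$

*Proof.* Fix $s\le t$, and switch off recovery during the first $s$ slots. A union bound shows that this changes the probability of any event by at most $3pg^s$. Steps 1 and 2 concern the modified process. Call a run *good* if $\mathcal I_t\neq\emptyset$ and $\mathcal J(\mathcal I_t)=\mathcal J(\mathcal I_s)$.

**Step 1:** Let $\tilde L(u;A)$ be the probability, for source $u$, of a good run with $\mathcal I_t=A$. By the Markov property,
$$\tilde L(u;A)=\sum_{B:\ \mathcal J(B)=\mathcal J(A)}\Pr(\mathcal I_s=B\mid v^*=u)\,\mathsf K(B,A).$$
The transition probability $\mathsf K$ does not depend on $u$, because no node has recovered by time $s$. Theorem 5 therefore gives $\tilde L(u;A)\le\tilde L(\pi_A(u);A)$.

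Let $\varphi(A,u)$ be the probability that $\hat v$ outputs $u$ on snapshot $A$, and let the source be $o$. Then
$$\begin{aligned}
\Pr(\hat v=o,\ \text{good})&\le\sum_w\ \sum_{A:\ \pi_A(o)=w}\varphi(A,o)\,\tilde L(w;A)\\
&=\sum_w\ \sum_{A:\ \pi_A(w)=o}\varphi(A,w)\,\tilde L(o;A)=\Pr(\pi\hat v=o,\ \text{good}).
\end{aligned}$$
The middle equality applies, for each $w$, an automorphism exchanging $o$ and $w$.

**Step 2:** We show that a run is good with probability at least $1-C'e^{-c's}$, uniformly in $p$ and $t$.

A *trial* starting at time $r\le s$ chooses a longest path in $\mathcal I_r$ and two distinct edges extending it at its two ends. The trial succeeds if both edges transmit in the next slot and both newly infected nodes start infinite fast rays. This has probability $(q\theta)^2$. A failure becomes known when one of the two fast clusters dies out, after a time with an exponential tail.

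Start at time $0$, and begin a new trial whenever a failure becomes known. The outcomes and durations of the trials are independent and identically distributed. So a successful trial starts by time $s$ with probability at least $1-C'e^{-c's}$.

Suppose it starts at time $r$. For $t'\ge r$, the set $\mathcal I_{t'}$ lies within distance $t'-r$ of $\mathcal I_r$. It also contains both ends of the chosen path extended by $t'-r$ edges on each side. These ends are a farthest pair, so $\mathcal J$ never changes after time $r$, and the run is good.

**Step 3:** Every run is good when $s=t$. Taking $s=\min\{t,\lfloor\log(1/p)/(2\log g)\rfloor\}$, with $s=t$ if $p=0$, completes the proof. ∎

The next theorem shows that neither the hypothesis nor the error term can be removed. A *correction* overrides the output of a Jordan rule on certain snapshots that have a unique center. It does not use $t$. Its gain in detection rate is the same for all Jordan rules.

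**Theorem 8.** *Assume $gq>1$.*

*(a) For every $p\in(0,1)$, there is a correction whose gain has a positive lower limit as $t\to\infty$.*

*(b) If $q<q^*$, there are $p_0,\eta>0$ and a single correction for which this lower limit is at least $\eta$ for every $p\in[0,p_0]$.*

*Proof.* Give each node $w$ a geometric infectious period $R_w$ with parameter $p$, infinite if $p=0$. Give each edge $(w,c)$ directed away from the source a geometric variable $G_{wc}$ with parameter $q$. All of these are independent and at least $1$. The delay $\tau_{wc}$ equals $G_{wc}$ if $G_{wc}\le R_w$, and is infinite otherwise.

The *excess* of a path is the sum of $\tau-1$ over its edges. The *lag* $\ell_w$ is the least excess of an infinite ray from $w$ within its branch. Let $E_K$ be the event that, in a given branch, every node at depth $K$ is reached from the root and has finite lag. Fix $K$ and $C$ as in Lemma 9 below.

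**Step 1: The correction.** Call a nonempty branch of the snapshot an *$(N,M)$-broom* if every node $w$ at depth $N$ has two properties:

- Its subtree contains a deepest infected node of the branch.
- All infected nodes of its subtree lie in the subtree of a single node $M$ levels below $w$.

Let $\mathcal B_N$ be the corresponding event for the delays. It requires that, for all $w$ at depth $N$, the excess of the path to $w$ plus $\ell_w$ has the same finite value, and that exactly one node $M$ levels below $w$ is reached and has finite lag. By Lemma 9, almost surely for all large $t$, a branch whose root is reached is a broom exactly when $\mathcal B_N$ holds. Writing $\ell$ for the lag of the root, put
$$F_N(i)=\Pr(\mathcal B_N,\ \ell=i).$$
The integers $N\ge1$ and $M\ge0$ are chosen in Step 4.

Call an ordered edge $(u,v)$ *marked* if $h_v=h_u+1$, the branch of $u$ is a broom, and every node at depth $K$ in the branch of $v$ has an infected node in its subtree. In this case $\mathcal J=\{v\}$. If there are marked edges, the correction picks one uniformly and outputs $u$ instead of $v$.

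For a fixed edge $(u,v)$, let $P_t^+$ and $P_t^-$ be the probabilities that it is marked when the source is $u$ and $v$, respectively. At most one marked edge leaves a node, and at most $g+1$ enter it. Hence the gain is at least
$$P_t^+-(g+1)P_t^-. \tag{14}$$
For an integer $i_0\ge2$, put $\Sigma=\sum_{i\ge i_0}(xy)^iF_N(i)$.

**Step 2: The source is $v$.** For large $t$, marking requires $\mathcal B_N$ in the branch of $u$ and $E_K$ in the branch of $v$. It also requires $t-\ell_v=t-\tau_{vu}-\ell_u+1$, which implies $\ell_v\ge\ell_u$. The variables of the two branches are independent, so Lemma 9 gives
$$\limsup_{t\to\infty}P_t^-\le\sum_iF_N(i)\Pr(E_K,\ \ell\ge i)\le\sum_{i<i_0}F_N(i)+Cx^{i_0/2}\,\Sigma.$$

**Step 3: The source is $u$.** Let $c_K>0$ be the probability that, in the branch of $v$, all edges down to depth $K$ are fast and all nodes at depth $K$ start infinite fast rays. It does not depend on $p$. Suppose this happens, $\mathcal B_N$ holds with $\ell_u=i\ge2$, and $G_{uv}=i-1\le R_u$. Then eventually $h_u=t-i$ and $h_v=t-i+1$, so the edge is marked.

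Since $N\ge1$, all children of $u$ in its branch are reached on $\mathcal B_N$. Increasing $R_u$ therefore preserves $\mathcal B_N\cap\{\ell_u=i\}$. So this event is positively correlated with $\{R_u\ge i-1\}$, which has probability $y^{i-2}$. Hence
$$\liminf_{t\to\infty}P_t^+\ge c_K\sum_{i\ge2}qx^{i-2}y^{i-2}F_N(i)\ge c_Kq\,\Sigma.$$

**Step 4: Choice of parameters.** Choose $i_0$ so that $(g+1)Cx^{i_0/2}\le c_Kq/4$. Then use Lemma 10 to choose $N$ and $M$ so that
$$(g+1)\sum_{i<i_0}F_N(i)\le\tfrac14c_Kq\,(xy)^{i_0}F_N(i_0).$$
The lower limit of (14) is then at least
$$\tfrac12c_Kq\,\Sigma\ge\tfrac12c_Kq\,(xy)^{i_0}F_N(0)>0.$$
This proves (a). In case (b), Lemmas 9 and 10 allow the same choices, with $M=0$, for all $p\le p_0$. The probability $F_N(0)$ then involves only fast edges and does not depend on $p$. This proves (b). ∎

**Lemma 9.** *Assume $gq>1$, and consider a branch whose root is infected at time $0$.*

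*(i) Almost surely, either only finitely many nodes are ever infected, or $\ell<\infty$ and the height at time $t$ equals $t-\ell$ for all large $t$.*

*(ii) There are $K$ and $C$ such that $\Pr(E_K,\ \ell\ge j)\le Cx^{j/2}(xy)^j$ for all $j\ge0$. They can be chosen the same for all $p\le1/2$.*

*Proof.* **Step 1:** Condition on survival, meaning that infinitely many nodes are infected. With probability at least $\theta$, the fast cluster of the root is infinite and $\ell=0$. Otherwise take the first edge, in a fixed order, that leaves this cluster with finite delay and leads to a surviving branch. Given the infectious periods, its excess is stochastically at most a geometric variable with parameter $q$. The branch it leads to is an independent copy conditioned on survival.

Repeating this bounds $\ell$ by a sum of a geometric number of independent geometric variables. So $\ell<\infty$ on survival, and
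$$\Pr(j\le\ell<\infty)\le C_0\lambda_0^j,$$
where $C_0$ and $\lambda_0<1$ do not depend on $p$.

On a ray of excess $\ell$, the node at depth $t-\ell$ is newly infected at time $t$, for all large $t$. Any deeper infected node must be reached by a path of excess less than $\ell$. By König's lemma there are only finitely many such nodes. This proves (i).

**Step 2:** Let $\nu_k(j)=\Pr(E_k,\ \ell\ge j)$ for $j\in\mathbb Z$, and let $z=xy^{1/g}$. The $g$ edges leaving the root have excesses $i_1,\dots,i_g$ with probability
$$y^{\max_c i_c}\prod_c qx^{i_c}\le\prod_c z^{i_c}.$$
Therefore
$$\nu_{k+1}(j)\le\Bigl(\sum_{i\ge0}z^i\,\nu_k(j-i)\Bigr)^g.$$
Put $\zeta=x^{3/4}y^{1/g}$. If $\nu_k(j)\le C'\lambda^j$ for $j\ge 0$, with $C'\ge1$ and $\zeta\le\lambda<1$, then
$$\nu_{k+1}(j)\le\bigl(C'/(1-x^{1/4})\bigr)^g\lambda^{gj}.$$
Starting from $\lambda_0$, the iteration $\lambda\mapsto\max(\lambda,\zeta)^g$ reaches $\zeta^g\le x^{1/2}\cdot xy$ after finitely many steps. The number of steps is bounded uniformly for $p\le1/2$. This proves (ii). ∎

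**Lemma 10.** *Assume $gq>1$, and let $i_0\ge1$ and $\Lambda>0$. For each $p\in(0,1)$ there are $N\ge1$ and $M\ge0$ such that*
$$F_N(i)\ge\Lambda F_N(i-1)>0\qquad(1\le i\le i_0).$$
*If $q<q^*$, there are $N\ge1$ and $p_0\in(0,1/2]$ such that this holds with $M=0$ for all $p\in[0,p_0]$.*

*Proof.* Put $S_N(i)=\sum_{j=0}^iqx^{i-j}F_N(j)$. The event $\mathcal B_{N+1}\cap\{\ell=i\}$ says that each child $c$ of the root $w$ satisfies $\mathcal B_N$ and $\tau_{wc}-1+\ell_c=i$. The joint law of the excesses given in the proof of Lemma 9 yields
$$y^iS_N(i)^g\le F_{N+1}(i)\le S_N(i)^g. \tag{15}$$

**Step 1: Fixed $p\in(0,1)$.** Let $\alpha_i$ be $g$ times the probability that the edge to a given child has excess $i$ and that no other child is both reached and surviving. Then $\alpha_0,\alpha_1>0$. Following the unique surviving line for $M$ levels gives the identity of power series
$$\sum_iF_0(i)X^i=\Bigl(\sum_i\alpha_iX^i\Bigr)^M\sum_i\Pr(\ell=i)X^i.$$
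For fixed $i$ and $M\to\infty$, it follows that
$$F_0(i)\sim\theta\,\alpha_0^M\,\frac{(M\alpha_1/\alpha_0)^i}{i!}.$$
Thus $S_0(i)/S_0(i-1)\to\infty$. By (15), the claim holds for $N=1$ and large $M$.

**Step 2: $q<q^*$ and $M=0$.** Since $F_0(0)=\theta>0$, all $F_N(i)$ with $N\ge1$ are positive. Put
$$r_N(i)=\frac{F_N(i)}{F_N(i-1)},\qquad \sigma_N(i)=\frac{qF_N(i)}{S_N(i)}.$$
By (10), $(x+r)^g\ge(\kappa/\kappa_*)\,r$ for all $r\ge0$. For $1\le i\le i_0$, inequality (15) gives $r_N(i)\ge y^{i_0}x^g$ and
$$r_{N+1}(i)\ge y^{i_0}\bigl(x+\sigma_N(i-1)\,r_N(i)\bigr)^g\ge y^{i_0}\frac{\kappa}{\kappa_*}\,\sigma_N(i-1)\,r_N(i).$$
Choose $p_0\in(0,1/2]$ with $(1-p_0)^{i_0}\kappa/\kappa_*>1$. We have $\sigma_N(0)=1$, and $\sigma_N(i-1)\to1$ whenever $r_N(1),\dots,r_N(i-1)$ all tend to infinity. Induction on $i$ shows that $r_N(i)\to\infty$ as $N\to\infty$, uniformly for $p\le p_0$. ∎

## VI. Conclusion

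On regular trees without recovery, the Jordan infection centers contain every MLE exactly when $(1-q)^{g-1}\le(g-1)^{g-1}/g^g$. Below this threshold, the worst-case discrepancy is logarithmic in the number of infected nodes, with a coefficient that vanishes like a square root. In the regime $gq>1$, the same threshold decides whether Jordan rules become optimal as recovery slows. We have not determined the best exponent in Theorem 7, and Theorem 8 does not cover $gq\le1$.

## Appendix: Notation Table

| Symbol | Meaning |
|---|---|
| $q$, $p$ | infection and recovery probabilities; $x=1-q$, $y=1-p$ |
| $\kappa$, $\kappa_*$ | $x^{g-1}$, and its value at $q=q^*$ |
| $\mathcal I_t$, $A$ | infected set at time $t$, and its observed value |
| $L_t(v)$ | likelihood of source $v$ and time $t$ |
| $\tilde e(v)$, $\mathcal J$ | infection eccentricity, and the set of its minimizers |
| $h_v$, $\ell_v$ | height and lag of the branch of $v$ |
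| $f_v$, $m_v$ | branch likelihoods, timed from the infection of $v$ and of its parent |
| $\psi_v$, $\beta_v$ | $qf_v/(xm_v)$ and $\psi_v/(1+\psi_v)$ |
| $\theta$ | probability of an infinite fast ray in a branch |
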